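# Blind Community Detection with Adaptive Excitations: Sharp Sample Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind community detection, the partition of a planted partition model (PPM) must be inferred from outputs of a graph filter, each produced on a new hidden graph. Roddenberry, Schaub, Wai and Segarra suggested that adapting the excitations to past outputs might help. We determine how much it helps, for bounded average degree, any number $k$ of communities, any nonconstant polynomial filter, and subpolynomial input amplitudes. Non-adaptive excitations require $n^{1-o(1)}$ signals. With $R$ rounds of adaptation, the sample complexity is $n^{1/R+o(1)}$. With full adaptation, the optimal error drops from that of a random guess to $o(1)$ at $\log n/\log(1+\Lambda)$ signals, where $\Lambda$ is an explicit Kesten–Stigum ratio of the filter. For almost every filter, exact recovery has a sharp threshold a further $k\log n/(\sqrt a-\sqrt b)^2$ signals later. The lower bounds allow unlimited computation, and a near-linear-time algorithm attains both thresholds.

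## I. Introduction

Many networks are easier to stimulate than to inspect. An experimenter may set inputs at the nodes and record the response, while the links that carry this response stay hidden and change between trials. If the community structure persists, it is natural to ask how many trials are needed to find it.

Roddenberry, Schaub, Wai and Segarra [1] model each trial as a graph filter acting on white noise, on an independent PPM graph. They show that spectral clustering of the sample covariance recovers the partition, and observe that this works even when a single graph is below the detectability threshold. For bounded degrees, their sampling requirement is polynomial in the number $n$ of nodes. They leave open what can be gained by coloring the inputs adaptively.

In this paper, *we find the sample complexity of blind community detection with adaptive excitations, including its leading constant*. The gain from adaptation is exponential. Let the edge probabilities be $a/n$ within communities and $b/n$ between them. For a generic filter of order $T$, the threshold for exact recovery is

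$$
\frac{\log n}{\log(1+\theta+\dots+\theta^T)}+\frac{k\log n}{(\sqrt a-\sqrt b)^2},
\qquad \theta=\frac{(a-b)^2}{k(a+(k-1)b)} .
$$

The second term is the number of graphs needed when all their edges are visible. The first term is therefore the price of blindness.

### A. Related literature

Blind community detection has been studied with white [1], [2] and low-rank [3] excitations. Davison and Ward [4] study recovery from a fixed linear compression of one adjacency matrix. These designs are not adaptive. Adaptive designs have been analyzed for queries that reveal individual edges or neighborhoods [5], [6].

The ratio $\theta$ goes back to Kesten and Stigum [7]. For large $k$, it does not give the information-theoretic threshold for one observed graph [8]. Janson and Mossel [9] showed that it does govern reconstruction on trees from very weak information, and our Lemma 3 is in that spirit. The second term above is the exact recovery threshold of [10], applied to the union of the graphs. For dynamic graphs with visible edges, Ghasemian et al. [11] derive Kesten–Stigum thresholds. Clementi et al. [12] show that label propagation succeeds in $O(\log n)$ steps when $a/b$ is polynomially large.

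The idea of feeding outputs back as inputs is that of the noisy power method [13]. The closest lower bounds are those of Simchowitz, El Alaoui and Recht [14]. Building on Price and Woodruff [15], they show that information about a spike in a Gaussian matrix grows at most geometrically with the number of matrix–vector queries, and they also treat batches. Their bounds are tight up to constant factors. We follow the same plan, but need the exact growth rate, for filters on sparse graphs. Exact optimality results for first-order methods [16] concern a restricted class of algorithms and a bounded number of iterations.

### B. Contributions and outline

We prove sharp thresholds for almost exact and for exact recovery, and the sample exponent for every fixed number of rounds. The main tool is a comparison of any adaptive experiment with one in which the nodes respond independently (Lemma 4).

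Section II gives preliminaries, and Section III states the problems and the algorithm. Section IV contains the two theorems, which are proved in Sections V and VI. Section VII discusses what remains open.

## II. Preliminaries: Graph Filters and Random Graph Models

**General notation.** We write $[k]=\{1,\dots,k\}$ and $\|\cdot\|$ for the Euclidean norm. For $\beta\in\mathbb R^k$, let $\bar\beta$ be the mean of its entries, $\beta^\circ=\beta-\bar\beta\mathbf 1$, and $\operatorname{gap}(\beta)=\min_{s\ne s'}|\beta_s-\beta_{s'}|$. Constants $C$ do not depend on $n$ and may change between lines. "W.h.p." means with probability tending to one. *Negligible* means smaller than every power of $1/n$.

**Planted partition model.** Fix $k\ge2$ and $a>b>0$. The labeling $g\in[k]^n$ is uniform among those with $k$ communities of equal size. Given $g$, edges are independent, with probability $a/n$ within communities and $b/n$ between them. Put

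$$
d=\frac{a+(k-1)b}{k},\qquad \lambda=\frac{a-b}{kd},\qquad \theta=d\lambda^2 .
$$

The error $\operatorname{err}(\hat g)$ is the fraction of mislabeled nodes, minimized over permutations of $[k]$.

**Graph filters.** The shift $S$ is the adjacency matrix $A$ or the Laplacian $L$. We fix a filter $H=\mathcal H(S)=\sum_{l=0}^Th_lS^l$ with $T\ge1$ and $h_T\neq0$.

**The local tree.** Consider a Galton–Watson tree with root $o$ and Poisson$(d)$ offspring, and let $|j|$ be the depth of node $j$. A child copies its parent's label with probability $\lambda$ and otherwise takes a uniform label. Hence

$$
\mathbb E[\beta_{g_j}\mid \text{tree},\,g_o=s]=\bar\beta+\lambda^{|j|}\beta^\circ_s \qquad(\beta\in\mathbb R^k). \tag{1}
$$

In the $J$-layer tree, every node has Poisson$(d)$ children in each of $J$ layers. The number of nodes within any fixed depth has all exponential moments.

**Local rules.** Fix $g$ and a coloring $c$ of the nodes. Let $\mu_s$ be the empirical law of the colors in community $s$. Superimpose $J$ independent PPM graphs, called layers, and give the nodes i.i.d. random marks, which will carry noise and private randomness.

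A *local rule* of radius $\rho$ gives node $i$ a value $\psi_i$ that depends only on the isomorphism class of the radius-$\rho$ ball around $i$. The rule sees layers, colors and marks, but not labels. It can also be evaluated on the $J$-layer tree, where colors are independent given the labels, with laws $\mu_{g_j}$. The following facts are proved in Appendix A.

**Lemma 1.** *Let $\psi$ be a local rule with values in $[0,1]$, and let $F=\sum_{i\in U}\psi_i$ for a fixed set $U$. For large $n$, with $C$ depending only on $a,b,k,J,\rho$:*

*(a) $\big|\mathbb E\psi_i-\mathbb E_{\rm tree}[\psi_o\mid g_o=g_i,c_o=c_i]\big|\le C/n$.*

*(b) $\operatorname{Var}F\le Cn$ and $\operatorname{Var}F\le(\log n)^C(\mathbb EF+1)$.*

## III. Problem Statement and Algorithms

### A. System model and problem statement

In *probe* $\ell$, the observer chooses $u^{(\ell)}\in\mathbb R^n$ and sees

$$
y^{(\ell)}=\mathcal H(S^{(\ell)})\big(u^{(\ell)}+w^{(\ell)}\big)+z^{(\ell)},\qquad \ell=1,\dots,m. \tag{2}
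$$

The graphs are independent draws from the PPM with labels $g$. The noises $w^{(\ell)}\sim\mathcal N(0,I)$ and $z^{(\ell)}\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sigma>0$ is fixed. Taking $u=0$ gives the model of [1], with Gaussian excitation and sensor noise.

A *strategy of amplitude $B$* chooses each input from past outputs and private randomness, subject to $\|u^{(\ell)}\|_\infty\le B$, and finally returns $\hat g$. It knows the model parameters.

**Problem 1 (Adaptive recovery).** Estimate $g$ using as few probes as possible.

**Problem 2 (Recovery in $R$ rounds).** Do the same with the probes split into $R$ batches, the inputs of each batch being chosen before any of its outputs are seen.

**Remark 1.** A Gaussian excitation with covariance $\Sigma\succeq I$ can be written as $u+w$ with $u\sim\mathcal N(0,\Sigma-I)$. Our lower bounds thus cover every adaptive choice of such covariances with $\max_i\Sigma_{ii}\le n^{o(1)}$. Conversely, multiplying $u$ by a known random sign gives a centered excitation with covariance $I+uu^\top$. Some limit on precision is necessary, since without noise the single input $u_j=2^{-j}$ reveals the whole graph when $H=A$.

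### B. Proposed algorithm

Random bits on the nodes have community means that differ by about $n^{-1/2}$. Algorithm 1 amplifies these differences geometrically. It uses two local rules constructed in Lemma 8: a rule $\psi$ that takes $J$ probes and has gain $\gamma(\psi)$, and a rule $\phi$ that takes one probe.

> **Algorithm 1** (Adaptive partition recovery). Put $\kappa=\gamma(\psi)/4$ and $\nu=\log\log n$.
>
> 1. Draw independent fair bits $v_i\in\{\pm1\}$.
> 2. Repeat $t_*=\lfloor\log_\kappa(\sqrt n/\nu^4)\rfloor$ times: run $\psi$ on $v$, then redraw the bits independently with means $(\psi_i-\frac1n\sum_j\psi_j)/4$.
> 3. Run $\phi$ on the final bits $\lceil\nu^{13}\rceil$ times. Cluster the nodewise averages to obtain $\hat g$.
> 4. For exact recovery, repeatedly probe with $\hat g$ and relabel each node by a vote of its decoded neighbors.

Steps 3 and 4 are specified in Section VI-C.

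## IV. Main Results

Apply the filter to the local tree. Let $j_1,\dots,j_D$ be the nodes $j\ne o$ with $H_{oj}\neq0$, in uniformly random order. Define the *row*, its *weights*, and the *Kesten–Stigum ratio of the filter* by

$$
\mathbf r=(H_{oo},H_{oj_1},\dots,H_{oj_D}),\qquad
\omega_p=\mathbb E\big[\lambda^{|j_p|}\mid\mathbf r\big],\qquad
\Lambda=\mathbb E\sum_{p=1}^D\omega_p^2 .
$$

Nodes at depth $T$ have $H_{oj}=\pm h_T\ne0$, and $\omega_p\ge\lambda^T$. Together with Jensen's inequality, this gives

$$
\theta^T\le\Lambda\le\theta+\dots+\theta^T .
$$

Call the filter *resolving* if, on all trees and for $1\le|j|\le T$, the value $H_{oj}$ is nonzero and determines $|j|$. Then $\Lambda=\theta+\dots+\theta^T$. Set

$$
m_1=\frac{\log n}{\log(1+\Lambda)},\qquad m_2=\frac{k\log n}{(\sqrt a-\sqrt b)^2}.
$$

**Theorem 1 (Converse).** *Fix $\epsilon\in(0,1)$ and $R\ge1$. Every strategy of amplitude $B\le n^{o(1)}$ satisfies the following.*

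1. *If $m\le(1-\epsilon)m_1$, then $\operatorname{err}(\hat g)\ge1-1/k-o(1)$ w.h.p.*
2. *If $m\le(1-\epsilon)(m_1+m_2)$, then $\operatorname{err}(\hat g)>0$ w.h.p.*
3. *If it uses $R$ rounds and $m\le n^{1/R-\epsilon}$, then $\operatorname{err}(\hat g)\ge1-1/k-o(1)$ w.h.p.*

**Theorem 2 (Achievability).** *Fix $\epsilon\in(0,1)$ and $R\ge1$. With an amplitude $B$ that does not depend on $n$, the following hold.*

1. *Algorithm 1 attains $\operatorname{err}(\hat g)=o(1)$ w.h.p. with at most $(1+\epsilon)m_1$ probes.*
2. *If the filter is resolving, it attains $\operatorname{err}(\hat g)=0$ w.h.p. with at most $(1+\epsilon)(m_1+m_2)$ probes. For any filter, $O(\log n)$ probes suffice for exact recovery.*
3. *An $R$-round strategy attains $\operatorname{err}(\hat g)=0$ w.h.p. with at most $n^{1/R+\epsilon}$ probes.*

For fixed parameters, Algorithm 1 takes $O(n\log n)$ arithmetic operations. To leading order, there is thus no gap between efficient and unrestricted strategies, for any $k$.

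### A. Examples

**Example 1.** Suppose $h_1,\dots,h_T$ are linearly independent over $\mathbb Q$. For $j\neq o$, the entry $H_{oj}$ then determines the integers $(S^l)_{oj}$, and the first nonzero one has $l=|j|$. So the filter is resolving. This covers all first-order filters, almost all coefficient vectors, and $(I-\alpha L)^T$ for transcendental $\alpha$.

**Example 2.** Let $k=2$, $a=3$, $b=1$. Then $\theta=1/2$, which is below the detectability threshold for one graph. With a first-order filter, the two thresholds are about $2.47\log n$ and $6.20\log n$. With a resolving filter of order five, they are about $1.48\log n$ and $5.21\log n$. White noise needs $n^{1-o(1)}$ signals in both cases.

## V. Proof of Theorem 1

We first reduce to finite alphabets and bound the information in the output at one node. We then show that the nodes can be treated as independent.

### A. Information in one output

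**Lemma 2.** *Let $m\le n$ and $B\le n^{o(1)}$. There are sets $\mathcal C,\mathcal Y\subset\mathbb R$ of size between $k$ and $n^{o(1)}$, and a randomized map $q:\mathbb R\to\mathcal Y$, with the following property. Every strategy can be simulated, up to negligible total variation error and with as many probes and rounds, by an observer who chooses colorings $c\in\mathcal C^n$ and sees*

$$
Y_i=q\big([H(c+w')]_i\big),\qquad w'\sim\mathcal N(0,I/2),
$$

*where $q$ acts independently at each node.*

The proof is in Appendix B. We work in this model, where $Y_i$ is a local rule of radius $T$. All bounds below are uniform over strategies, so we may fix the private randomness. The coloring $c^\ell$ is then a function of $Y^1,\dots,Y^{\ell-1}$.

The *table* $\tau=(n_{sc})$ of a coloring counts the nodes with label $s$ and color $c$. With $n_c=\sum_sn_{sc}$, put

$$
\chi(\tau)=\frac1n\sum_{c:\,n_c>0}\frac k{n_c}\sum_s\Big(n_{sc}-\frac{n_c}k\Big)^2\le k .
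$$

By symmetry, the law of $Y_i$ given the labeling and the coloring depends only on $(\tau,g_i,c_i)$. Call it $W_\tau(\cdot\mid g_i,c_i)$. For an empty cell $(s,c)$, define it to be the corresponding law on the tree.

For a channel $W=(W_s)_{s\in[k]}$ with average $\bar W$, define

$$
I(W)=\sum_yI_y(W),\qquad I_y(W)=\frac1k\sum_s\frac{(W_s(y)-\bar W(y))^2}{\bar W(y)} .
$$

**Lemma 3.** *For every table $\tau$ and color $c$,*

$$
I\big(W_\tau(\cdot\mid\cdot,c)\big)\le\iota(\tau):=\Lambda\chi(\tau)+C\chi(\tau)^{3/2}+C/n .
$$

*Proof.* As a function of $p_s=W_s(y)$, we have $I_y=\sum_s p_s^2/\sum_s p_s-\bar p$, whose partial derivatives lie in $[-2,2]$. By Lemma 1(a), we may therefore pass to the tree at a cost of $C/n$. There, $Y_o$ is a randomized function of $(\mathbf r,c_{j_1},\dots,c_{j_D})$. Since $I$ is an average of $\chi^2$-divergences, data processing lets us bound $I$ for this larger observation.

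Write $\chi=\chi(\tau)$, $\mu=\frac1k\sum_s\mu_s$ and $\mu_s(c)=\mu(c)(1+\xi(s,c))$. Then

$$
\sum_s\xi(s,c)=0,\qquad \mathbb E_\mu\xi(s,\cdot)=0,\qquad \frac1k\sum_s\mathbb E_\mu\xi(s,\cdot)^2=\chi .
$$

The row is independent of $g_o$. Given $\mathbf r$ and $g_o=s$, the density of the $D$ colors with respect to $\mu^{\otimes D}$ is

$$
f_s=\mathbb E\Big[\prod_p(1+\xi(g_{j_p},c_p))\,\Big|\,\mathbf r,g_o=s\Big]=1+\sum_p\omega_p\,\xi(s,c_p)+e_s .
$$

Here we used (1), and $e_s$ collects the products of two or more $\xi$'s.

Now take expectations over $\mathbf r$ and over colors drawn from $\mu^{\otimes D}$. For fixed labels, distinct products are orthogonal. Jensen's inequality gives

$$
\mathbb Ee_s^2\le\mathbb E\sum_{U\subseteq[D],\,|U|\ge2}(k\chi)^{|U|}\le(k\chi)^2\,\mathbb E(1+k^2)^D\le C\chi^2 .
$$

Let $V=\frac1k\sum_s(f_s-\bar f)^2$. Since $V\le\frac1k\sum_s(f_s-1)^2$, we get $\sqrt{\mathbb EV}\le\sqrt{\Lambda\chi}+C\chi$. Also $\bar f=1+\bar e$ and $V\le k\bar f^2$, so

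$$
V/\bar f=V-\bar e\,V/\bar f\le V+|\bar e|\sqrt{kV}.
$$

By Cauchy–Schwarz, $I=\mathbb E[V/\bar f]\le\Lambda\chi+C\chi^{3/2}$. ∎

### B. Comparison with independent nodes

For a *fixed* sequence of tables $\boldsymbol\tau=(\tau_1,\dots,\tau_t)$, define a law on all labelings and outputs by

$$
\mathbb Q_{\boldsymbol\tau}(g,Y^1,\dots,Y^t)=k^{-n}\prod_{\ell\le t}\prod_iW_{\tau_\ell}(Y_i^\ell\mid g_i,c_i^\ell).
$$

The colorings are still chosen by the given strategy, and need not have these tables. They are functions of past outputs, so the posterior of $g$ under $\mathbb Q_{\boldsymbol\tau}$ is a product measure, with factors

$$
\pi_i^t(s)\propto\prod_{\ell\le t}W_{\tau_\ell}(Y^\ell_i\mid s,c^\ell_i).
$$

Let $\hat{\boldsymbol\tau}$ be the random sequence of tables that occurs under the true law $\mathbb P$. Put $K=k|\mathcal C||\mathcal Y|$ and $\Gamma_t=(t+1)K(\log n)^{C_0}$, where $C_0\ge2$ is a large constant.

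**Lemma 4.** *For any family of events $E_{\boldsymbol\tau}$ concerning $(g,Y^1,\dots,Y^t)$,*

$$
\mathbb P(E_{\hat{\boldsymbol\tau}})\le(\log n)^{-2}+e^{\Gamma_t}\max_{\boldsymbol\tau}\mathbb Q_{\boldsymbol\tau}(E_{\boldsymbol\tau}).
$$

*This remains true if both laws are extended by further PPM graphs, drawn independently given $g$.*

*Proof.* Consider one probe, conditionally on $g$ and the past. Let $n_{scy}$ count the nodes with label $s$, color $c$ and output $y$. Its mean is $\bar n_{scy}=n_{sc}W_\tau(y\mid s,c)$.

Permutations of the nodes that preserve labels and colors preserve the law of $Y$. So all output vectors with the same counts are equally likely. By the method of types [17, Theorem 11.1.3], their number is at least $(n+1)^{-K}\prod_{s,c,y}(n_{scy}/n_{sc})^{-n_{scy}}$. Therefore

$$
\log\frac{\mathbb P(Y\mid g,c)}{\prod_iW_\tau(Y_i\mid g_i,c_i)}\le Z:=K\log(n+1)+\sum_{s,c,y}n_{scy}\log\frac{n_{scy}}{\bar n_{scy}} .
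$$

The last sum is a nonnegative combination of relative entropies, so $Z\geq0$.

If $\bar n_{scy}\ge1$, the corresponding summand has mean at most $\operatorname{Var}(n_{scy})/\bar n_{scy}\le2(\log n)^C$, by $\log x\le x-1$ and Lemma 1(b). Otherwise its mean is at most $\bar n_{scy}\log(n/\bar n_{scy})\le1+\log n$. Hence $\mathbb EZ\le K(\log n)^C$.

The prior satisfies $\mathbb P(g)\le(n+1)^kk^{-n}$. Apply Markov's inequality to the sum of $Z$ over the $t$ probes. Outside a set of $\mathbb P$-probability at most $(\log n)^{-2}$, every outcome has $\mathbb P$-mass at most $e^{\Gamma_t/2}$ times its $\mathbb Q_{\hat{\boldsymbol\tau}}$-mass. There are at most $(n+1)^{Kt}\le e^{\Gamma_t/2}$ sequences of tables, and summing over them proves the claim. Further graphs multiply both masses by the same factor. ∎

### C. Growth of the posterior

We measure progress by

$$
X_t=\sum_ik\,\|\pi_i^t-\mathbf 1/k\|^2 ,\qquad X_0=0.
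$$

Under $\mathbb P$, it is computed with $\boldsymbol\tau=\hat{\boldsymbol\tau}$.

**Lemma 5.** *Fix $t<t'$ and $0<\eta\le1/5$. Each statement below holds with $\mathbb P$-probability $1-O((\log n)^{-2})$.*

*(a) Given at most $n$ colorings determined by $Y^1,\dots,Y^t$, all their tables satisfy*

$$
\sqrt{n\chi}\le\sqrt{X_t}+k\sqrt{|\mathcal C|\Gamma_t}.
$$

*(b) If $c^{t+1},\dots,c^{t'}$ are determined by $Y^1,\dots,Y^t$, then*

$$
X_{t'}\le(1+\eta)\Big(X_t+\alpha\sum_{t<\ell\le t'}\iota(\hat\tau_\ell)\Big)+\frac{4k\Gamma_{t'}}\eta
$$

*with $\alpha=4k^2n$. If $t'=t+1$, one may instead take $\alpha=(1+4\eta)n+4k^3X_t/\eta^2$.*

*Proof.* We bound the failure probabilities under each $\mathbb Q_{\boldsymbol\tau}$ and apply Lemma 4. Condition on the first $t$ outputs, so that the labels are independent with laws $\pi_i^t$.

(a) By Hoeffding's inequality, except with probability $2nKe^{-2\Gamma_t}$, all the colorings satisfy

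$$
\Big|n_{sc}-\sum_{i:\,c_i=c}\pi^t_i(s)\Big|\le\sqrt{n_c\Gamma_t}\quad\text{for all }s,c .
$$

By Cauchy–Schwarz, $\sum_{s,c}\frac k{n_c}\big(\sum_{i:c_i=c}(\pi_i^t(s)-1/k)\big)^2\le X_t$. The triangle inequality gives (a).

(b) Suppose a prior $\pi$ is updated to $\pi'$ through a channel $W$, and put $W_\pi=\sum_s\pi_sW_s$. Since $\mathbb E\pi'=\pi$, the expected increase of $k\|\pi-\mathbf 1/k\|^2$ is

$$
k\,\mathbb E\|\pi'-\pi\|^2=\sum_y\ k\sum_s\frac{\pi_s^2(W_s(y)-W_\pi(y))^2}{W_\pi(y)} . \tag{3}
$$

Because $\sum_s\pi_s(W_s-W_\pi)^2\le\sum_s\pi_s(W_s-\bar W)^2$, the term of $y$ is at most

$$
(k\max_s\pi_s)^2\,I_y(W)\,\bar W(y)/W_\pi(y).
$$

Call $\pi$ *flat* if $|k\pi_s-1|\le\eta$ for all $s$. For flat $\pi$, (3) is at most $\frac{(1+\eta)^2}{1-\eta}I(W)\le(1+4\eta)I(W)$.

For arbitrary $\pi$, (3) is at most $4k^2I(W)$. Indeed, if $W_\pi(y)\ge\bar W(y)/2$, the term of $y$ is at most $2k^2I_y$. Otherwise some $W_s(y)$ is below $\bar W(y)/2$, so $I_y\ge\bar W(y)/(4k)$, while the term is at most $2kW_\pi(y)\le k\bar W(y)$.

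At most $kX_t/\eta^2$ of the $\pi_i^t$ are not flat. With Lemma 3, the conditional mean of $X_{t'}$ is thus at most $X_t+\alpha\sum_\ell\iota(\tau_\ell)$. Conditionally, $X_{t'}$ is a sum of independent variables in $[0,k]$. Bernstein's inequality gives the stated bound except with probability $e^{-2\Gamma_{t'}}$. ∎

### D. Establishing Theorem 1

*Proof of part 1.* Here $\Gamma_m=n^{o(1)}$. W.h.p., the conclusions of Lemma 5 hold at all $O(\log n)$ steps, with $t'=t+1$. While $X_t\le n^{1-\epsilon/4}$, part (a) gives $\chi(\hat\tau_{t+1})=o(1)$ and $n\chi(\hat\tau_{t+1})\le(1+\eta)X_t+n^{o(1)}$. Part (b) then gives

$$
X_{t+1}\le(1+\Lambda+C\eta)X_t+n^{o(1)},
$$

with $C$ independent of $\eta$. Choose $\eta$ so small that $(1+\Lambda+C\eta)^m\le n^{1-\epsilon/2}$. By induction, $X_m\le n^{1-\epsilon/2+o(1)}$.

The estimate $\hat g$ is itself a coloring, so by Lemma 5(a) its table has $\chi=o(1)$. By Cauchy–Schwarz, $\sum_{s,c}|n_{sc}-n_c/k|\le n\sqrt\chi$. Under any permutation, $\hat g$ therefore agrees with $g$ on at most $n/k+o(n)$ nodes. ∎

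*Proof of part 2.* Put $t=\lfloor(1-\epsilon/2)m_1\rfloor$ and $t''=\lfloor(1-\epsilon/2)m_2\rfloor$, so that $m\le t+t''$. After the first $t$ probes, give the observer the next $t''$ graphs in full. This allows it to simulate the remaining probes.

Let $\Pi$ be the posterior under $\mathbb Q_{\boldsymbol\tau}$ given all these data, and put $\delta=\epsilon/8$. The event

$$
\{\operatorname{err}(\hat g)=0,\ \Pi(g)\le e^{-n^\delta}\}
$$

has $\mathbb Q_{\boldsymbol\tau}$-probability at most $k!\,e^{-n^\delta}$. By Lemma 4, it suffices to show that $\Pi(g)\le e^{-n^\delta}$ w.h.p. under $\mathbb P$, with $\boldsymbol\tau=\hat{\boldsymbol\tau}$.

Condition on $g$ and the first $t$ outputs. By the proof of part 1, $X_t=o(n)$ w.h.p. So we can choose a set $U$ of $\lfloor n^{1-\delta}\rfloor$ nodes of community 1 with $\pi_i^t(2)\ge\pi_i^t(1)/2$.

Put $r=\lfloor t''\sqrt{ab}/k\rfloor$. Call $i\in U$ *tied* if, over the $t''$ graphs, it has exactly $r$ edges to community 2 and exactly $r$ edges to the part of community 1 outside $U$. These events are independent. The two counts are binomial, with means $t''b/k$ and $t''a/k-o(1)$. By Stirling's formula, a node is tied with probability

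$$
e^{-t''(a+b)/k+2r}\,n^{o(1)}=n^{-1+\epsilon/2+o(1)} .
$$

Hence $n^{3\delta+o(1)}$ nodes are tied w.h.p. Edges inside $U$ are independent of the ties and touch a given node with probability $o(1)$. So w.h.p. there are $f=\lceil n^{2\delta}\rceil$ tied nodes with no edge to $U$.

Move any subset $F$ of these $f$ nodes to community 2. The number of edges within communities is unchanged, and the number of pairs within communities grows by $|F|^2$. The likelihood of the graphs is thus multiplied by

$$
\Big(\frac{1-a/n}{1-b/n}\Big)^{t''|F|^2}\ge\frac12 .
$$

The product $\prod_i\pi_i^t(g_i)$ is multiplied by at least $2^{-|F|}$. Summing over $F$ gives $1/\Pi(g)\ge\frac12(3/2)^f\ge e^{n^\delta}$. ∎

*Proof of part 3.* Pad every round to $m$ probes. Since $\iota\le C(\chi+1/n)$, Lemma 5 gives, w.h.p. for $0\le j<R$,

$$
X_{(j+1)m}\le Cm\big(X_{jm}+|\mathcal C|\Gamma_{jm}\big)+C\Gamma_{(j+1)m}.
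$$

We have $\Gamma_0=n^{o(1)}$ and $\Gamma_{Rm}\le mn^{o(1)}$. By induction, $X_{jm}\le m^jn^{o(1)}$. So $X_{Rm}$ and $|\mathcal C|\Gamma_{Rm}$ are $o(n)$, and we conclude as in part 1. ∎

## VI. Proof of Theorem 2

### A. Reading a row from one output

**Lemma 6.** *Suppose each node $j$ holds a symbol $\alpha_j$ from a finite set $\mathcal A$, and let $\eta>0$. There are a nodewise encoder of bounded amplitude and a decoder with the following property on the tree. On an event of probability at least $1-\eta$ that does not depend on the symbols, the root recovers $H_{oo}$ and the multiset $\{(H_{oj_p},\alpha_{j_p})\}_{p\le D}$ from its own input and output.*

*Proof.* Choose $M$ so that, with probability at least $1-\eta/2$, there are at most $M$ nodes within depth $T$ and $|[Hw]_o+z_o|\le M$. Give the nodes independent uniform tags from a finite set so large that $M$ tags are distinct with probability at least $1-\eta/2$. A node with symbol $\alpha$ and tag $t$ receives the input $\mathsf u(\alpha,t)$.

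On these events, $y_o$ is within $M$ of $\sum_{\alpha,t}\mathsf h_{\alpha,t}\mathsf u(\alpha,t)$. Here $\mathsf h_{\alpha,t}=H_{oj}$ if a node $j$ within depth $T$ carries $(\alpha,t)$, and it is zero otherwise. Only finitely many arrays $\mathsf h$ can occur. Choose $\mathsf u$ with distinct entries and outside finitely many hyperplanes, so that distinct arrays give distinct sums. Then scale it until these sums are more than $2M$ apart. The nearest sum identifies $\mathsf h$, and the root's own tag identifies $H_{oo}$. ∎

By exchangeability, the decoded data determine the weight $\omega_p$ attached to each symbol.

### B. Amplifying a bias

Let the colors be bits $v_i\in\{\pm1\}$, with community means $\beta\in[-1,1]^k$. For a local rule $\psi$ with values in $[-1,1]$, put $G_s(\beta)=\mathbb E_{\rm tree}[\psi_o\mid g_o=s]$. Let $\mathbb E_0$ refer to the tree with fair bits. The *gain* of the rule is

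$$
\gamma(\psi)=\mathbb E_0\Big[\psi_o\sum_{|j|\le\rho}\lambda^{|j|}v_j\Big].
$$

**Lemma 7.** $G(\beta)^\circ=\gamma(\psi)\,\beta^\circ+O(\|\beta\|^2)$.

*Proof.* We have $G_s(\beta)=\mathbb E_0[\psi_o\prod_{|j|\le\rho}(1+\beta_{g_j}v_j)\mid g_o=s]$. Expand the product. Terms of degree at least two contribute at most $\|\beta\|^2\,\mathbb E2^{\#\{j:|j|\le\rho\}}$. By (1), the other terms contribute $\gamma(\psi)\beta_s^\circ$ plus a quantity that does not depend on $s$. ∎

**Lemma 8.** *There is $c_0>0$ such that the following local rules, with values in $[-1,1]$, can be computed using bounded amplitude.*

*(a) For every $J$, a rule $\psi$ that takes $J$ probes and has $\gamma(\psi)\ge c_0(1+\Lambda)^{J/2}$.*

*(b) A rule $\phi$ that takes one probe and has $\gamma(\phi)>0$, with $\phi_i$ not depending on $v_i$.*

*Proof.* (a) Consider first the ideal recursion

$$
x_i^0=v_i,\qquad x_i^t=x_i^{t-1}+\sum_p\omega_p\,x_{j_p}^{t-1},
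$$

where $j_p$ and $\omega_p$ refer to the row of $i$ in layer $t$. Unfold $x_o^J$ on the $J$-layer tree. At each step, a node is replaced by itself, with weight one, and by the nodes of its row, with weights $\omega_p$. The rows involved come from disjoint single-layer subtrees, so they are independent copies of $\mathbf r$. Thus

$$
x_o^J=\sum_j\Omega_jv_j ,
$$

where the sum is over distinct nodes and $\Omega_j\le1$ is a product of weights. By independence, $\Omega_j=\mathbb E[\lambda^{|j|}\mid\text{all rows}]$. The rule $\operatorname{sign}(x_o^J)$ therefore has gain $\mathbb E_0|x_o^J|$.

Let $Z_t$ be the sum of squared weights after $t$ unfolding steps. Then $\mathbb EZ_t=(1+\Lambda)^t$. As the weights are at most one,

$$
\mathbb EZ_{t+1}^2\le(1+\Lambda)^2\,\mathbb EZ_t^2+C\,\mathbb EZ_t .
$$

Since $\Lambda>0$, this gives $\mathbb EZ_J^2\le C(1+\Lambda)^{2J}$ with $C$ independent of $J$. Also $\mathbb E_0(x_o^J)^2=\mathbb EZ_J$ and $\mathbb E_0(x_o^J)^4\le3\mathbb EZ_J^2$. By Hölder's inequality,

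$$
\mathbb E_0|x_o^J|\ge\frac{(\mathbb EZ_J)^{3/2}}{(3\mathbb EZ_J^2)^{1/2}}\ge2c_0(1+\Lambda)^{J/2}.
$$

We implement the recursion with Lemma 6. The computation of $x_o^J$ uses finitely many values from a fixed countable set. So we can choose a finite $\mathcal A\ni0$ that contains them all with probability arbitrarily close to one. A node whose value is outside $\mathcal A$ sends $0$. The expected number of decodings involved is finite, so for small $\eta$ the implemented and ideal signs differ with arbitrarily small probability $\eta'$. By Cauchy–Schwarz, their gains differ by at most $2(\eta'\,\mathbb E\#\{j:|j|\le JT\})^{1/2}$. This proves (a).

(b) Each node is independently silent with probability $1/2$. Silent nodes send the symbol $\alpha_j=0$, and the others send $\alpha_j=v_j$. A silent node outputs the sign of its decoded $\sum_p\omega_p\alpha_{j_p}$, and the others output zero. With ideal decoding, the gain is $\frac12\mathbb E_0|\sum_p\omega_p\alpha_{j_p}|>0$. It stays positive for small $\eta$. ∎

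Below, $G$ refers to the rule $\phi$. Since $\phi_i$ ignores $v_i$, Lemma 1(a) gives $\mathbb E\phi_i=G_{g_i}(\beta)+O(1/n)$. Let $\bar\phi_i$ be the average over $N$ runs with the same bits. By Hoeffding's inequality,

$$
\mathbb P\big(|\bar\phi_i-G_{g_i}(\beta)|>\Delta\big)\le2e^{-N\Delta^2/8}\qquad(\Delta\ge C/n). \tag{4}
$$

We cluster the averages as follows. Repeat $k$ times: find an interval of length $2\Delta$ containing the most unassigned values, and form a class from all unassigned values within $2\Delta$ of it. Assign any leftovers arbitrarily.

Call $i$ *accurate* if $|\bar\phi_i-G_{g_i}|\le\Delta$. Suppose $\operatorname{gap}(G)>6\Delta$ and all but $o(n)$ nodes are accurate. Each chosen interval then contains an accurate node from a new community. Its class contains all accurate nodes of that community and none from the others. So every accurate node is classified correctly.

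### C. Establishing Theorem 2

*Proof of part 1.* By Lemma 8(a), we can choose $J$ with $\kappa\ge2$ and $Jt_*\le(1+\epsilon/2)m_1$. Let $\beta^t$ be the vector of community means of the bits after $t$ repetitions of step 2. Lemmas 1 and 7 give

$$
\beta^{t+1}=\kappa(\beta^t)^\circ+e_t+\zeta_{t+1},\qquad \|e_t\|\le C\|\beta^t\|^2,\qquad \mathbb E\big[\|\zeta_{t+1}\|\mid\text{past}\big]\le\frac C{\sqrt n}. \tag{5}
$$

Put $\zeta_0=\beta^0$. By Markov's inequality, $\sum_{t\le t_*}\kappa^{-t}\|\zeta_t\|\le\nu/\sqrt n$ w.h.p. Since $\kappa^{t_*}\le\sqrt n/\nu^4$, induction on $t\le t_*$ gives

$$
\|\beta^t\|\le\frac{2\nu\kappa^t}{\sqrt n},\qquad \sum_{s<t}\kappa^{-s-1}\|e_s\|\le\frac{C\nu^2\kappa^t}n\le\frac{C}{\nu^2\sqrt n}. \tag{6}
$$

In particular, $\|\beta^{t_*}\|\le2\nu^{-3}$.

We next show that the entries of $\beta^{t_*}$ are separated. Fix $M\ge2\kappa$, and let $t_1$ be the first time that $\operatorname{gap}(\beta^t)\ge M/\sqrt n$. Given everything before a redraw, the entries of $\sqrt n\,\beta^t$ are independent normalized sums with variances in $[3k/4,k]$. Order them by their means. By the Berry–Esseen theorem, with probability at least some $p_M>0$, the $s$th exceeds its mean by an amount in $[2sM,(2s+1)M]$ for every $s$. This forces the required gap. Hence $t_1\le\log_\kappa\nu$ w.h.p.

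By Markov's inequality, with probability at least $1-C/M$,

$$
\sum_{t_1<t\le t_*}\kappa^{t_1-t}\|\zeta_t\|\le\frac M{8\sqrt n}.
$$

By (6) and $\kappa^{t_1}\le\nu$, the corresponding sum for the $e_t$ is at most $C/(\nu\sqrt n)$. Iterating (5) from $t_1$ gives

$$
\operatorname{gap}(\beta^{t_*})\ge\kappa^{t_*-t_1}\frac M{2\sqrt n}\ge\nu^{-5}.
$$

The algorithm does not depend on $M$, and $M$ is arbitrary. So $\operatorname{gap}(\beta^{t_*})\ge\nu^{-5}$ w.h.p.

Lemma 7 now gives $\operatorname{gap}(G)\ge\gamma(\phi)\nu^{-5}-C\nu^{-6}$. Take $\Delta=\nu^{-6}$ and $N=\lceil\nu^{13}\rceil=o(\log n)$. By (4), all but $o(n)$ nodes are accurate w.h.p., and clustering gives $\operatorname{err}(\hat g)=o(1)$. ∎

*Proof of part 2.* Condition on the estimate $\hat g$ from part 1, with its classes named to match $g$. Suppose the filter is resolving. Make $\lfloor(1+\epsilon)m_2\rfloor$ further probes, using Lemma 6 with symbols $\hat g_j$. In each probe, a node decodes the number $d_s$ of its neighbors that carry symbol $s$.

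On the tree with $g_o=s$, and for $s'\ne s$, the true counts $d_s$ and $d_{s'}$ are independent Poisson variables with means $a/k+o(1)$ and $b/k+o(1)$. Hence

$$
\mathbb E\,(a/b)^{(d_{s'}-d_s)/2}=e^{-(\sqrt a-\sqrt b)^2/k}+o(1).
$$

Let $V_{ss'}$ be the decoded value of $d_s-d_{s'}$, clipped to $[-M,M]$. Choose $M$ large, and then choose the decoding failure probability small. By dominated convergence and Lemma 1(a), every node of community $s$ satisfies

$$
\mathbb E\,(a/b)^{-V_{ss'}/2}\le e^{-(1-\epsilon/3)(\sqrt a-\sqrt b)^2/k}.
$$

Give each node the label $s$ for which the sum of $V_{ss'}$ over the probes is positive for all $s'\ne s$. There is at most one such label. The probes are independent, so by Markov's inequality a node is mislabeled with probability at most $Cn^{-(1+\epsilon)(1-\epsilon/3)}=o(1/n)$. A union bound gives exact recovery.

For an arbitrary filter, instead draw bits with means $\delta\hat g_i$, where $\delta>0$ is a small constant. Then $\beta_s=\delta s+o(1)$ w.h.p., and Lemma 7 gives $\operatorname{gap}(G)\ge\gamma(\phi)\delta/2$. By (4) with a small constant $\Delta$ and $N=O(\log n)$, all nodes are accurate w.h.p. ∎

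*Proof of part 3.* Take $0<\delta<\min(\epsilon,R^{-2})$ and $N=\lceil n^{1/R+\delta}\rceil$. For large $n$, we have $N^{R-1}\le n^{1-\delta}$, $N^R\ge n^{1+\delta}$ and $RN\le n^{1/R+\epsilon}$. Start with fair bits and run $\phi$ $N$ times in each round. After each round but the last, redraw the bits with means

$$
\frac{\sqrt N}{\log n}\Big(\bar\phi_i-\frac1n\sum_j\bar\phi_j\Big),
$$

clipped to $[-1,1]$. With $\Delta=4\sqrt{\log n/N}$, all nodes are accurate in all rounds w.h.p., by (4).

We claim that w.h.p., at the start of round $j$, both $\|\beta\|$ and $\operatorname{gap}(\beta)$ equal $N^{(j-1)/2}n^{-1/2+o(1)}$. For $j=1$, this follows from the central limit theorem. If it holds for some $j<R$, then $\sqrt N\|\beta\|=o(1)$, so no clipping occurs. By Lemmas 1 and 7, the new vector of means is

$$
\frac{\sqrt N}{\log n}\Big(\gamma(\phi)\beta^\circ+O(\|\beta\|^2+1/n)\Big)+O_{\mathbb P}(n^{-1/2}).
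$$

The errors are smaller than the gap of the main term by a power of $n$, which proves the claim.

In round $R$, Lemma 7 gives $\operatorname{gap}(G)\ge n^{\delta/2-o(1)}/\sqrt N>6\Delta$. Clustering is therefore exact. ∎

**Remark 2.** Large amplitudes are often unnecessary for the logarithmic order. Suppose $\mathbb E\sum_{j\ne o}H_{oj}\lambda^{|j|}>0$, as for polynomials in $A$ with nonnegative coefficients, and fix any $B>0$. In each of $J$ probes, give each node input $0$ or $Bv_i$ with equal probability. Let $\psi_i$ be the sign of the sum of its outputs over the probes in which its input was $0$.

On the tree, the contributions of the layers to this sum and to $\sum_{j\ne o}\lambda^{|j|}v_j$, restricted to the nodes that affect $\psi_o$, are i.i.d. centered pairs with positive covariance. By the central limit theorem, $\gamma(\psi)/\sqrt J$ has a positive limit. For large $J$, this rule can replace both $\psi$ and $\phi$ above, giving exact recovery with $O(\log n)$ probes.

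## VII. Discussion

Adaptive excitation reduces the cost of blind community detection from nearly linear to logarithmic in $n$. Each probe can multiply the information in the observer's colorings by $1+\Lambda$, and asymptotically by no more. The first $m_1$ probes do essentially nothing to resolve the last ambiguous nodes, which is why the two costs $m_1$ and $m_2$ add.

Three limitations remain. First, for non-resolving filters, the exact recovery threshold is located only between $m_1+m_2$ and $O(\log n)$. Second, the sharp constants are attained with known parameters and with an amplitude that grows as $\epsilon\to0$, so the best constant at a prescribed amplitude is open. Third, we assume bounded degrees and independent graphs. Growing degrees, and the dependent graph sequences tested in [1], require further work.

## Appendix A: Proof of Lemma 1

(a) Let $p_{vv'}$ equal $a/n$ if $g_v=g_{v'}$ and $b/n$ otherwise. Consider the branching process with types in $[n]$, started from $i$, in which an individual of type $v$ has Poisson$(p_{vv'})$ children of type $v'$ in each layer. Give each individual the label and color of its type. Since $g$ is balanced, this is the colored $J$-layer tree.

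Couple it with the breadth-first exploration from $i$ to depth $\rho+1$. Coupling the Bernoulli and Poisson variables fails with probability at most $Ja^2/n$ per explored individual. A new individual has any given type with probability at most $k/n$. So some type repeats with probability at most $k/n$ times the second moment of the number of individuals. If neither failure occurs, the two balls agree.

(b) We use the Efron–Stein inequality [18, Theorem 3.1] in the form $\operatorname{Var}F\le\sum_e\mathbb E(F-F^{(e)})_+^2$, where $F^{(e)}$ results from resampling one edge indicator or one mark.

Let $\Psi_v$ be the sum of $\psi_i$ over $i\in U$ within distance $\rho$ of $v$. Changing the mark at $v$ lowers $F$ by at most $\Psi_v$. Changing the pair $\{v,v'\}$ lowers it by at most $\Psi_v+\Psi_{v'}$. An absent edge changes with probability at most $a/n$. Thus

$$
\operatorname{Var}F\le\mathbb E\sum_v\Psi_v^2\,(1+2\deg v+2Ja).
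$$

Degrees and ball sizes have bounded moments, which gives the first bound.

Except with negligible probability, all degrees are at most $\log n$. Then $\Psi_v\le(\log n)^{\rho+1}$ and $\sum_v\Psi_v\le(\log n)^{\rho+1}F$. On the exceptional event, the sum is at most polynomial in $n$. This gives the second bound. ∎

## Appendix B: Proof of Lemma 2

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Fix $\varsigma>0$, and put $v=\varsigma^2/2$ and $\Delta=\varsigma/\log n$. Given $x$, draw $q\in\Delta\mathbb Z$ with probability proportional to $\varphi_v(q-x)$.

By Poisson summation, uniformly in $x$ and for $v'\in\{v,v/2\}$,

$$
\Delta\sum_{q\in\Delta\mathbb Z}\varphi_{v'}(q-x)=1+O\big(e^{-2\pi^2v'/\Delta^2}\big),
$$

and this error is negligible. Moreover,

$$
\varphi_v(q-x)\,\varphi_v(y-q)=\varphi_{2v}(y-x)\,\varphi_{v/2}\Big(q-\frac{x+y}2\Big).
$$

Summing over $q$ shows that $q+\mathcal N(0,\varsigma^2/2)$ is within negligible total variation distance of $\mathcal N(x,\varsigma^2)$. For $|x|\le M$, this remains true if $q$ is replaced by $0$ whenever $|q|>M+\varsigma\log n$. The map then has a finite range, of size $n^{o(1)}$ when $M\le n^{o(1)}$.

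Use this map with $\varsigma=1$ and $M=B$ to replace $u_i+w_i$ by $c_i+w_i'$, where the observer draws $c_i$. Except with negligible probability, all degrees and all $|w_i'|$ are at most $\log n$, and then $\|H(c+w')\|_\infty\le(B+1)(\log n)^C$. Use the map again, with this bound as $M$ and with $\varsigma=\sigma$, to define $Y_i$. The observer simulates $y_i$ by adding $\mathcal N(0,\sigma^2/2)$ to $Y_i$. The total error over at most $n$ probes is negligible. ∎

## References

[1] T. M. Roddenberry, M. T. Schaub, H.-T. Wai, and S. Segarra, "Exact blind community detection from signals on multiple graphs," arXiv:2001.10944.

[2] M. T. Schaub, S. Segarra, and H.-T. Wai, "Spectral partitioning of time-varying networks with unobserved edges," arXiv:1904.11930.

[3] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," arXiv:1809.01485.

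[4] A. Davison and O. G. Ward, "Community detection from aggregated relational data: Identifiability and spectral recovery," arXiv:2610.03937.

[5] S.-Y. Yun and A. Proutiere, "Community detection via random and adaptive sampling," arXiv:1402.3072.

[6] S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi, "Query-limited community recovery in stochastic block models," arXiv:2606.02055.

[7] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, 1966.

[8] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, "Information-theoretic thresholds for community detection in sparse networks," arXiv:1607.01760.

[9] S. Janson and E. Mossel, "Robust reconstruction on trees is determined by the second eigenvalue," *Ann. Probab.*, 2004.

[10] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," *FOCS*, 2015.

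[11] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel, "Detectability thresholds and optimal algorithms for community structure in dynamic networks," arXiv:1506.06179.

[12] A. Clementi, M. Di Ianni, G. Gambosi, E. Natale, and R. Silvestri, "Distributed community detection in dynamic graphs," arXiv:1302.5607.

[13] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[14] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," arXiv:1804.01221.

[15] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013.

[16] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
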